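# Sparse Persistence Spheres: Sharp Rates for Keeping $m$ Points of a Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence sphere $S(\mu)\in C(\mathbb S^2)$ of Pegoraro (2026) determines the persistence diagram, or measure, $\mu$. We ask how many points of $\mu$ are needed to reproduce its sphere approximately. We show that every measure of finite total persistence can be replaced by $m$ of its own points, with new positive weights, so that the sphere changes by $O(\mathrm{Pers}(\mu)(\log m)^{3/2}/m)$ in the uniform norm and by $O(\mathrm{Pers}(\mu)/m)$ in $L^2(\mathbb S^2)$. The constants depend neither on the number of points of $\mu$ nor on their location. Both rates are optimal, including the exponent $3/2$, already for finite diagrams in a bounded window. In the partial transport distance $\mathrm{POT}_1$, by contrast, no such rate exists.

## 1. Introduction

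Persistent homology summarizes a data set by a persistence diagram (PD), a multiset of birth–death pairs. PDs of noisy data have many points near the diagonal, and averaging PDs as measures adds the points of every sample. It is therefore useful to know when a few weighted points can stand in for a large PD.

**Compression in partial transport.** PDs and their averages are usually compared through partial optimal transport (Divol and Lacombe, 2021a), and their quantization in this geometry is studied by Divol and Lacombe (2021b). The size of a measure $\mu$ for $\mathrm{POT}_1$ is its total persistence $\mathrm{Pers}(\mu)=\mathrm{POT}_1(\mu,0)$. Relative to this size, compression can fail completely: for every $m$, some PD is at distance at least $\frac34\mathrm{Pers}(\mu)$ from all measures with $m$ atoms (Remark 2).

**Persistence spheres.** Persistence spheres were introduced by Pegoraro (2025). We use the definition of Pegoraro (2026), in which $S(\mu)$ is the support function of the lift zonoid of $\mu$ minus that of its diagonal projection. That paper proves injectivity, stability, inverse continuity at compactly supported measures, and the identity $\|S(\mu)\|_\infty=\sqrt2\,\mathrm{Pers}(\mu)$. It also proposes to interpret an averaged sphere by fitting a measure with $m$ weighted atoms to it. This raises a question that does not seem to have been asked: *how large must $m$ be, and can it be chosen from the relative accuracy alone?*

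**Sparse approximation and discrepancy.** The closest earlier results are the following.

(i) Random sampling gives a relative error of order $m^{-1/2}$ in $L^2$, by Maurey's argument (Pisier, 1981).

(ii) A persistence sphere records masses of half-planes, see (3) below. For general planar measures, the optimal rate for approximating these masses by $m$ points is $m^{-3/4}$ (Alexander, 1990; Matoušek, 1995).

(iii) Zonoids in $\mathbb R^3$ are approximated by sums of $m$ segments at the optimal rate $m^{-5/4}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2025). For a lift zonoid, this rate is multiplied by $\int\|(1,p)\|_2\,d\mu$, which is at least the number of points. It does not see the cancellation between $\mu$ and its diagonal projection.

(iv) The combinatorial discrepancy of axis-parallel rectangles on $n$ points is $O((\log n)^{3/2})$ (Nikolov, 2017), and Wei (2026) recently proved that this order is sharp.

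**Main contributions.** We answer the question in both norms used by Pegoraro (2026). All rates are relative to $\mathrm{Pers}(\mu)$.

1. **Uniform norm.** Reweighting $m$ points of $\mu$ achieves error $O((\log m)^{3/2}/m)$, and this is optimal (Theorems 1 and 2).
2. **Hilbert norm.** The same points and weights achieve error $O(1/m)$ in $L^2(\mathbb S^2)$. This is optimal even when the atoms may be placed anywhere (Theorem 4).
3. **Free locations.** In the uniform norm, moving the atoms cannot remove the logarithm: the worst-case error is at least of order $(\log m)/m$ (Theorem 3). For this variant we leave a gap of $\sqrt{\log m}$.

The main new step is Proposition 1. It shows that persistence spheres obey the same Gaussian small-ball bound as axis-parallel rectangles, although they involve half-planes of every slope.

**Outline.** Section 2 collects the Gaussian tools, and Section 3 writes persistence spheres as averages of ramp functions. Section 4 treats the uniform norm and Section 5 the $L^q$ norms. Section 6 discusses what remains open.

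## 2. Gaussian Measures and Partial Colorings

Throughout, $c,C$ denote positive absolute constants that may change from line to line, and
$$\ell_n:=(1+\log n)^{3/2}.$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For closed, convex, origin-symmetric sets $A,B$ and for $z\in\mathbb R^n$,
$$\gamma(A\cap B)\ge\gamma(A)\gamma(B),\tag{1}$$
$$e^{-\|z\|_2^2/2}\gamma(A)\le\gamma(A+z)\le\gamma(A).\tag{2}$$
Inequality (1) is the Gaussian correlation inequality (Royen, 2014). The upper bound in (2) is due to Anderson (1955). The lower bound follows from $\gamma(A+z)=e^{-\|z\|_2^2/2}\int_A\cosh\langle x,z\rangle\,d\gamma(x)$.

**Definition 1.** The *cost* of a seminorm $\mathsf N$ on $\mathbb R^n$ is
$$\operatorname{cost}(\mathsf N):=\sup_{r>0}\ r^2\log\frac1{\gamma\{\mathsf N\le r\}}.$$

**Lemma 1 (Rules for the Cost).** *The cost is monotone in $\mathsf N$, and $\operatorname{cost}(a\mathsf N)=a^2\operatorname{cost}(\mathsf N)$ for $a>0$. For countable families,*
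$$\operatorname{cost}\big(\sup_j\mathsf N_j\big)\le\sum_j\operatorname{cost}(\mathsf N_j).$$
*If $0<w_i\le1$, then $x\mapsto\mathsf N(w_1x_1,\dots,w_nx_n)$ has cost at most $\operatorname{cost}(\mathsf N)$.*

*Proof.* The first two claims are immediate, and the third follows from (1). For the last, let $g,g'$ be independent standard Gaussian vectors. The vector with entries $w_ig_i+(1-w_i^2)^{1/2}g'_i$ is again standard Gaussian. Condition on $g'$ and use the upper bound in (2). ∎

The next lemma is the partial coloring principle of Gluskin (1989) and Giannopoulos (1997).

**Lemma 2 (Partial Coloring).** *If $\gamma\{\mathsf N\le r\}\ge e^{-n/10}$, then some $\chi\in\{-1,0,1\}^n$ satisfies $\mathsf N(\chi)\le2r$ and has at least $n/20$ entries equal to $-1$.*

*Proof.* By (2), the translates of $\{\mathsf N\le r\}$ by $z\in\{\pm\frac12\}^n$ have total measure at least $2^ne^{-n/8-n/10}>e^{0.46n}$. Some point therefore lies in more than $e^{0.46n}$ of them. A Hamming ball of radius $n/10$ has at most $e^{0.33n}$ elements, so two of the corresponding vectors $z,z'$ differ in more than $n/10$ entries. Take $\chi=\pm(z-z')$. ∎

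We also need a standard chaining estimate, of the type in Talagrand (1993).

**Lemma 3 (One Parameter).** *Let $f_1,\dots,f_n:\mathbb R\to\mathbb R$ be continuous, tend to $0$ at $-\infty$, and have total variations at most $V_1,\dots,V_n$. Then $x\mapsto\sup_u|\sum_ix_if_i(u)|$ has cost at most $C\sum_iV_i^2$.*

*Proof.* By scaling, assume $\sum_iV_i^2=1$. The function $\tau(u):=\sum_iV_i\operatorname{Var}_{(-\infty,u]}f_i$ is continuous with values in $[0,1]$, and $\|f(u)-f(u')\|_2^2\le|\tau(u)-\tau(u')|$. Hence $f=F\circ\tau$ for a curve $F:[0,1]\to\mathbb R^n$ with $F(0)=0$ and $\|F(a)-F(b)\|_2^2\le|a-b|$.

Fix $r>0$. For $k\ge0$ put $\theta_k:=2^kr^2$ and $r_k:=cr\min\{\theta_k,\theta_k^{-1}\}^{1/4}$, with $c$ so small that $\sum_kr_k\le r$. Suppose that, for every $k$, all $2^k$ dyadic increments of $\langle x,F\rangle$ at level $k$ have modulus at most $r_k$. Binary expansion and continuity then give $\sup|\langle x,F\rangle|\le r$.

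An increment at level $k$ is Gaussian with variance at most $2^{-k}$. In dimension one, $Q(z):=-\log\gamma([-z,z])\le C\min\{z^{-1},z^{-8}\}$. By (1), the negative logarithm of the probability of the above event is at most
$$\sum_k2^kQ(2^{k/2}r_k)\le\frac C{r^2}\sum_k\min\{\theta_k^{1/4},\theta_k^{-1}\}\le\frac C{r^2}.\qquad∎$$

## 3. Persistence Spheres as Averages of Ramps

We use the coordinates of Pegoraro (2026). A birth–death pair is written $p=(d,h)\in X:=\mathbb R\times(0,\infty)$, where $d$ is the midpoint of birth and death and $h$ is half their difference. Let $\mathcal M^1$ be the set of positive Borel measures on $X$ with $\mathrm{Pers}(\mu):=\int h\,d\mu<\infty$. It contains all the integrable measures considered in that paper. A PD is a finite sum of unit point masses, with repetitions allowed.

For $v=(v_0,v_1,v_2)\in\mathbb S^2$ set $s=s(v):=v_1+v_2$ and $t=t(v):=v_2-v_1$, so that $v_0^2+(s^2+t^2)/2=1$.

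**Definition 2 (Persistence Sphere).** For $\mu\in\mathcal M^1$, or for a finitely supported signed measure $\mu$,
$$S(\mu)(v):=\int_X\big[(v_0+sd+th)_+-(v_0+sd)_+\big]\,d\mu(d,h).$$

Writing $\rho:=h\mu$, a measure of total mass $\mathrm{Pers}(\mu)$, we have
$$S(\mu)(v)=\int_X\varphi_v\,d\rho,\qquad\varphi_v(d,h):=t\int_0^1\mathbf 1\{v_0+sd+th\theta>0\}\,d\theta.\tag{3}$$
Thus $\varphi_v(p)/t$ is the fraction of the segment from $p$ to the diagonal that lies in a half-plane. We have $|\varphi_v|\le\sqrt2$, and $\varphi_v\equiv\sqrt2$ in the direction $v_{\mathrm{Pers}}$ with $(v_0,s,t)=(0,0,\sqrt2)$.

The map $p\mapsto\varphi_\bullet(p)$ is bounded and continuous from $X$ to $C(\mathbb S^2)$. Consequently, for every probability measure $\rho$ on $X$,
$$\int\varphi_\bullet\,d\rho\in\overline{\operatorname{conv}}\{\varphi_\bullet(p):p\in\operatorname{supp}\rho\}\quad\text{in }C(\mathbb S^2).\tag{4}$$

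### 3.1 A Convenient Parametrization

For $\xi\in\mathbb R$ and $\lambda>0$ define
$$G(z):=\min\{1,(1-z)_+\},\qquad\psi_{\xi,\lambda}(d,h):=G\Big(\frac{d-\xi}{\lambda h}\Big).$$
Let $v(\xi,\lambda)\in\mathbb S^2$ be the direction for which $(v_0,s,t)$ is a positive multiple of $(\xi,-1,\lambda)$. For $v=v(\xi,\lambda)$, formula (3) gives
$$\varphi_v=t(v)\,\psi_{\xi,\lambda},\qquad\varphi_{-v}=-t(v)\,(1-\psi_{\xi,\lambda}).\tag{5}$$
This covers all directions with $st<0$. Those with $st>0$ are obtained by the reflection $d\mapsto-d$. Moreover,
$$t(v(\xi,\lambda))\ge\tfrac13\qquad\text{if }|\xi|\le2\text{ and }\lambda\ge1.\tag{6}$$

**Lemma 4 (Two Parameters).** *Let $\alpha_i,\varepsilon_i>0$ and $d_i\in\mathbb R$. For $\kappa\in[0,1]$ and $u\in\mathbb R$, consider either of the families*

(a) $f_i(\kappa,u)=G\big(\alpha_i(\varepsilon_i+\kappa)e^{-u}\big)$;

(b) $f_i(\kappa,u)=G\big(\alpha_i(d_i-u)/(1+\kappa)\big)$, *with $\varepsilon_i:=1$.*

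*Then $\mathsf N(x):=\sup_{\kappa,u}|\sum_ix_if_i(\kappa,u)|$ has cost at most $C\sum_i(1+\varepsilon_i^{-1/2})$.*

*Proof.* Each $f_i(\kappa,\cdot)$ increases from $0$ to $1$. For $0<a<a'$, the function $z\mapsto G(az)-G(a'z)$ is a tent of height $1-a/a'$. In both cases it follows that, for $\kappa<\kappa'$,
$$\operatorname{Var}\big(f_i(\kappa',\cdot)-f_i(\kappa,\cdot)\big)\le\frac{2(\kappa'-\kappa)}{\varepsilon_i+\kappa'}.$$
Let $\mathsf N_0$ be the seminorm of Lemma 3 for the functions $f_i(0,\cdot)$. For $k\ge0$ and $1\le j\le2^k$, let $\mathsf N_{k,j}$ be the one for the increments between $\kappa=(j-1)2^{-k}$ and $\kappa'=j2^{-k}$. Then
$$\operatorname{cost}(\mathsf N_0)\le Cn,\qquad\operatorname{cost}(\mathsf N_{k,j})\le C\sum_i(j+2^k\varepsilon_i)^{-2}.$$
Binary expansion of $\kappa$ gives
$$\mathsf N\le\mathsf N_0+\sum_k\max_j\mathsf N_{k,j}\le C\max\Big\{\mathsf N_0,\ \sup_{k,j}2^{k/8}\mathsf N_{k,j}\Big\}.$$
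Since $\sum_{j\ge1}(j+y)^{-2}\le\min\{2,1/y\}\le2y^{-1/2}$, Lemma 1 bounds the cost of $\mathsf N$ by
$$Cn+C\sum_k2^{k/4}\sum_i(2^k\varepsilon_i)^{-1/2}\le C\sum_i(1+\varepsilon_i^{-1/2}).\qquad∎$$

## 4. Uniform Approximation Results

### 4.1 Upper Bound

Lemma 4(a) handles a group of points lying to the right of a range of offsets $\xi$, provided that either the group or the range is short compared with their distance. We split each sum of ramps into $O(\log n)$ pieces that have this property on average. The splitting adapts the ring separators used for semi-separated pair decompositions by Abam and Har-Peled (2012).

**Lemma 5 (Separator).** *Let $d_1,\dots,d_k$ be distinct reals, with $k\ge9$. There are $L>0$ and $a<b\le a+3L$, with $a,b\notin\{d_1,\dots,d_k\}$, such that $(a,b)$ and its complement each contain at most $7k/8$ of the points, and*
$$\sum_i\Big(\frac L{|d_i-a|}\Big)^{1/2}\le3k,\qquad\sum_i\Big(\frac L{|d_i-b|}\Big)^{1/2}\le3k.$$

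*Proof.* Let $[a_0,b_0]$ be a shortest interval containing $r:=\lceil k/8\rceil\ge2$ of the points, and let $L$ be its length. By minimality, no closed interval of length $L$ contains $r+1$ points. Thus, for any $a\in[a_0-L,a_0]$ and $b\in[b_0,b_0+L]$, the interval $[a,b]$ contains between $r$ and $3r\le7k/8$ points.

The average of $(L/|d_i-\cdot|)^{1/2}$ over any interval of length $L$ is at most $2\sqrt2<3$. Averaging over $a$ and $b$ gives the required choices. ∎

Define the continuous weight
$$\omega_n(v):=\min\Big\{\ell_n,\ \log\frac4{|s(v)|}\Big\}\ge1,$$
with $\omega_n(v)=\ell_n$ when $s(v)=0$.

**Proposition 1 (Small Balls for Persistence Spheres).** *For any $p_1,\dots,p_n\in X$, the seminorm*
$$\mathsf N(x):=\max\Big\{\Big|\sum_ix_i\Big|,\ \sup_{v\in\mathbb S^2}\frac1{\omega_n(v)}\Big|\sum_ix_i\varphi_v(p_i)\Big|\Big\}$$
*has cost at most $Cn$.*

*Proof.* Write $p_i=(d_i,h_i)$. If a sequence of configurations converges to the given one, the corresponding seminorms satisfy $\mathsf N\le\liminf_j\mathsf N^{(j)}$. Hence $\gamma\{\mathsf N\le r\}\ge\limsup_j\gamma\{\mathsf N^{(j)}\le r\}$, and we may assume $d_1<\dots<d_n$.

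Lemma 3 with $f_i(u)=G(i-u)$ shows that $\mathsf P(x):=\max_k|\sum_{i\le k}x_i|$ has cost at most $Cn$. For $I\subset\{1,\dots,n\}$ put
$$\mathsf N_I(x):=\sup_{\xi,\lambda}\Big|\sum_{i\in I,\ d_i>\xi}x_i\psi_{\xi,\lambda}(p_i)\Big|.$$

**Step 1: split one index set.** Let $|I|\ge9$ and apply Lemma 5 to $\{d_i:i\in I\}$. Set $I':=\{i\in I:a<d_i<b\}$ and $I'':=I\setminus I'$. We claim that
$$\mathsf N_I\le\max\{\mathsf N_{I'},\mathsf N_{I''}\}+\mathsf M_I,\qquad\operatorname{cost}(\mathsf M_I)\le C|I|,\tag{7}$$
for some seminorm $\mathsf M_I$. There are four positions of $\xi$.

- If $\xi>b$, only indices in $I''$ contribute, and the sum is bounded by $\mathsf N_{I''}$.
- If $a\le\xi\le b$, the indices in $I'$ contribute at most $\mathsf N_{I'}$. The remaining sum runs over all $i\in I$ with $d_i>b$. Writing $\xi=b-3L\kappa$, it has the form of Lemma 4(a) with
$$\alpha_i=3L/h_i,\qquad\varepsilon_i=(d_i-b)/(3L),\qquad e^u=\lambda.$$
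- If $a-L\le\xi<a$, the indices in $I''$ contribute at most $\mathsf N_{I''}$. The remaining sum runs over all of $I'$. Writing $\xi=a-L\kappa$, it has the form of Lemma 4(a) with
$$\alpha_i=L/h_i,\qquad\varepsilon_i=(d_i-a)/L,\qquad e^u=\lambda.$$
- If $\xi<a-L$, split as in the previous case, but write $\xi=a-L/\kappa$. The sum over $I'$ has the form of Lemma 4(a) with
$$\alpha_i=(d_i-a)/h_i,\qquad\varepsilon_i=L/(d_i-a)\ge\tfrac13,\qquad e^u=\kappa\lambda.$$

In each of the last three cases, $\sum_i\varepsilon_i^{-1/2}\le C|I|$ by Lemma 5. Taking for $\mathsf M_I$ the maximum of the three seminorms from Lemma 4 proves (7).

**Step 2: control all slopes together.** Starting from $\{1,\dots,n\}$, split repeatedly until the sets have at most $8$ elements. For these final sets put $\mathsf M_I:=\mathsf N_I\le8\max_{i\in I}|x_i|$, which has cost at most $C|I|$.

The resulting tree has $J\le C(1+\log n)$ generations, and the sets in each generation are disjoint. By (7), $\mathsf N_{\{1,\dots,n\}}\le J\max_I\mathsf M_I$, whose cost is at most $CJ^2\cdot Jn$. Since $\psi_{\xi,\lambda}(p_i)=1$ when $d_i\le\xi$, the seminorm
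$$\mathsf A(x):=\sup_{\xi,\lambda}\Big|\sum_ix_i\psi_{\xi,\lambda}(p_i)\Big|\le\mathsf P(x)+\mathsf N_{\{1,\dots,n\}}(x)$$
has cost at most $Cn\ell_n^2$.

**Step 3: control one dyadic range of slopes at a time.** For $j\in\mathbb Z$, let $\mathsf A_j$ be the same supremum restricted to $\lambda\in[2^j,2^{j+1}]$. Lemma 4(b), with $u=\xi$, $\lambda=2^j(1+\kappa)$ and $\alpha_i=2^{-j}/h_i$, gives $\operatorname{cost}(\mathsf A_j)\le Cn$. Therefore $\mathsf B:=\sup_j\mathsf A_j/(1+|j|)$ has cost at most $Cn\sum_j(1+|j|)^{-2}\le Cn$.

**Step 4: return to the sphere.** Let $\mathsf A',\mathsf B'$ be the analogues of $\mathsf A,\mathsf B$ for the reflected points $(-d_i,h_i)$. Then
$$\mathsf Q:=\max\{\mathsf P,\ \mathsf A/\ell_n,\ \mathsf A'/\ell_n,\ \mathsf B,\ \mathsf B'\}$$
has cost at most $Cn$. If $st\ne0$, formula (5) with $\lambda=|t/s|$ gives
$$\Big|\sum_ix_i\varphi_v(p_i)\Big|\le C|t|\min\big\{\ell_n,\ 1+\big|\log|t/s|\big|\big\}\,\mathsf Q(x)\le C\omega_n(v)\,\mathsf Q(x).$$
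The last inequality uses that $|t|$ and $|t\log|t||$ are bounded. By continuity the estimate holds for all $v$, so $\mathsf N\le C\mathsf Q$. ∎

We now remove a fixed fraction of the atoms at a time, as Matoušek (1996) and Siegel (2025) do for zonoids.

**Theorem 1 (Sparsification).** *Let $\mu\in\mathcal M^1$ and $m\ge1$. There is a positive measure $\nu$, supported on at most $m$ points of $\operatorname{supp}\mu$, with $\mathrm{Pers}(\nu)=\mathrm{Pers}(\mu)$ and*
$$|S(\mu)(v)-S(\nu)(v)|\le C\,\frac{\mathrm{Pers}(\mu)}m\,\min\Big\{(1+\log m)^{3/2},\ \log\frac4{|s(v)|}\Big\}\qquad\text{for all }v\in\mathbb S^2.$$

*Proof.* We may assume $\mathrm{Pers}(\mu)=1$. By (3), it suffices to approximate the probability measure $h\mu$ by a probability measure with at most $m$ atoms in its support, and then divide by $h$.

**Step 1: one reduction.** Let $\rho=\sum_{i=1}^n\rho_i\delta_{p_i}$ be a probability measure with $n$ atoms. The set $I:=\{i:\rho_i\le2/n\}$ has at least $n/2$ elements. Apply Proposition 1 to these points, then Lemma 1 with $w_i=n\rho_i/2$, and then Lemma 2 with a large absolute constant $r$. We obtain $\chi\in\{-1,0,1\}^I$, with at least $n/40$ entries equal to $-1$, such that $\sigma:=\sum_{i\in I}\chi_i\rho_i\delta_{p_i}$ satisfies
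$$|\sigma(X)|\le\frac{C_1}n,\qquad\Big|\int\varphi_v\,d\sigma\Big|\le\frac{C_1\omega_n(v)}n\quad\text{for all }v,$$
with $C_1$ absolute.

The measure $\rho+\sigma$ is positive and has at most $39n/40$ atoms. If $n>C_1$ it is nonzero, and normalizing it changes it by at most $C_1/n$ in total variation. The resulting probability measure $\rho'$ satisfies $|\int\varphi_v\,d(\rho-\rho')|\le C\omega_n(v)/n$.

**Step 2: iterate.** If $m\le C_1$, any single atom works because $|\varphi_v|\le\sqrt2$. Otherwise, use (4) to replace $h\mu$ by a finitely supported probability measure, with uniform error at most $1/m$. Apply Step 1 until at most $m$ atoms remain.

Read backwards, the support sizes at which Step 1 is applied satisfy $n_j\ge(40/39)^jm$ for $j=0,1,\dots$. For $n\ge m$ we have $\omega_n\le(1+\log(n/m))^{3/2}\omega_m\le C(n/m)^{1/2}\omega_m$. The total error at $v$ is therefore at most
$$\frac1m+C\sum_j\frac{\omega_{n_j}(v)}{n_j}\le\frac1m+\frac{C\omega_m(v)}m\sum_{j\ge0}\Big(\frac{39}{40}\Big)^{j/2}\le\frac{C\omega_m(v)}m.\qquad∎$$

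### 4.2 Lower Bounds

All our examples lie in the window $W:=[0,1]\times(0,1]\subset X$. We first find axis-parallel rectangles among the functions $\varphi_v$, and then apply Riesz products to them.

#### 4.2.1 Test Directions

For $T>0$, $p=(d,h)\in X$ and $z\in[0,1]^2$, set
$$\Theta_T(p,z):=1-\psi_{z_1,e^{Tz_2}}(p),\qquad Y_T(p):=\Big(d,\ \frac1T\log\frac{\max\{1,d\}}h\Big).$$
By (5) and (6), every finite signed measure $\sigma$ on $X$ satisfies
$$\sup_z\Big|\int\Theta_T(p,z)\,d\sigma(p)\Big|\le3\sup_v\Big|\int\varphi_v\,d\sigma\Big|.\tag{8}$$
We write $y>z$ when $y_1>z_1$ and $y_2>z_2$.

**Lemma 6 (Rectangles).** *Let $0<\delta<1$ and $y=Y_T(p)$. If $|y_1-z_1|\ge\delta$ and $|y_2-z_2|\ge\delta$, then*
$$|\Theta_T(p,z)-\mathbf 1\{y>z\}|\le2\delta^{-1}e^{-T\delta}.$$

*Proof.* If $d<z_1$, both terms vanish. Otherwise $\Theta_T=\min\{1,\theta e^{T(y_2-z_2)}\}$, where $\theta=(d-z_1)/\max\{1,d\}\in[\delta/2,1]$. If $y_2<z_2$, this is at most $e^{-T\delta}$. If $y_2>z_2$, it equals $1$ unless $\delta e^{T\delta}<2$, in which case the claimed bound is trivial. ∎

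#### 4.2.2 Riesz Products

For a dyadic interval $I$, let $H_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $\tau_I(u):=\operatorname{dist}(u,\mathbb R\setminus I)/|I|$. For a dyadic rectangle $R=I\times J\subset[0,1]^2$, put $H_R:=H_I\otimes H_J$ and $\tau_R:=\tau_I\otimes\tau_J$. Direct integration gives, for all $y\in\mathbb R^2$,
$$\langle\mathbf 1\{y>\cdot\},H_R\rangle=|R|\,\tau_R(y),\qquad\int\tau_R=|R|/16.\tag{9}$$

Let $\mathcal R_{a,b}$ be the set of dyadic $2^{-a}\times2^{-b}$ rectangles in $[0,1]^2$. Fix $k\ge1$ and put $\mathcal R:=\bigcup_{j=0}^k\mathcal R_{j,k-j}$. For $\mathcal E\subset\mathcal R$ and $0\le j<j'\le k$, let $\mathcal E_{j,j'}$ consist of the rectangles of $\mathcal R_{j',k-j}$ that lie in a member of $\mathcal E$. The following argument is due to Halász (1981).

**Lemma 7 (Riesz Product).** *For bounded measurable $D:[0,1]^2\to\mathbb R$ and $0<\beta\le\frac14$,*
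$$2\|D\|_\infty\ge\beta\sum_{R\in\mathcal E}|\langle D,H_R\rangle|-\beta^2\sum_{j<j'}\Big(\frac54\Big)^{j'-j-1}\sum_{R\in\mathcal E_{j,j'}}|\langle D,H_R\rangle|.\tag{10}$$

*Proof.* Put $f_j:=\sum_{R\in\mathcal E\cap\mathcal R_{j,k-j}}\operatorname{sgn}\langle D,H_R\rangle\,H_R$ and $\Psi:=\prod_{j=0}^k(1+\beta f_j)\ge0$.

On $I\times J\in\mathcal R_{j',k-j}$, the function $f_{j'}$ is a multiple of $H_I(z_1)$, the function $f_j$ is a multiple of $H_J(z_2)$, and those with intermediate indices are constant. Hence a product of distinct $f$'s with least index $j$ and greatest index $j'>j$ equals $\sum_{R\in\mathcal E_{j,j'}}e_RH_R$, with $e_R\in\{-1,0,1\}$.

It follows that $\int\Psi=1$, so $\langle D,\Psi-1\rangle\le2\|D\|_\infty$. In the expansion of $\Psi$, the products with extreme indices $j<j'$ have total coefficient $\beta^2(1+\beta)^{j'-j-1}$. This gives (10). ∎

Now let $k\ge15$, let $K$ be the power of two in $[k+1,2k+2)$, and put $N:=2^kK=2^b$. We call such values of $N$ *admissible*. Consecutive admissible values have ratio at most $4$.

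Let $y^1,\dots,y^N$ be the centered Hammersley points, with binary expansions $(0.e_1\dots e_b1,\ 0.e_b\dots e_11)$ for $e\in\{0,1\}^b$. A dyadic rectangle $R$ of area at least $1/N$ contains exactly $N|R|$ of them, and a smaller one contains at most one. For $x\in\mathbb R^N$ define
$$D_x(z):=\sum_ix_i\mathbf 1\{y^i>z\},\qquad\|x\|_\square:=\sup_{z\in[0,1]^2}|D_x(z)|.$$

The next lemma is a Gaussian counterpart of the lower bound of Wei (2026), to whom the order $(\log N)^{3/2}$ for rectangles is due. We need this form in order to treat arbitrary real weights. It is also a discrete analogue of the small-ball estimate for the Brownian sheet (Talagrand, 1994), to which Riesz products were applied by Temlyakov (1995).

**Lemma 8 (Small Balls for Rectangles).** *There is an absolute constant $c_0\in(0,1)$ such that, for all admissible $N$ and all $\eta>0$,*
$$\gamma\{\|x\|_\square\le\eta\ell_N\}\le(C\eta)^{c_0N}.$$

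*Proof.* Put $M:=|\mathcal R|=(k+1)2^k\in[N/2,N]$ and $\Lambda:=(k+1)\sqrt K\ge c\ell_N$. Let $L_R(x):=\sum_ix_i\tau_R(y^i)$, so that $\langle D_x,H_R\rangle=|R|L_R(x)$ by (9).

**Step 1: remove the higher-order terms.** Take $\mathcal E=\mathcal R$ and $D=D_x$ in (10), and let $\mathsf E(x)$ be the seminorm that multiplies $\beta^2$. By Cauchy–Schwarz,
$$\int\sum_{R\in\mathcal R_{j',k-j}}|R|\,|L_R|\,d\gamma\le\Big(\sum_{R\in\mathcal R_{j',k-j}}|R|\sum_i\tau_R(y^i)^2\Big)^{1/2}\le\big(K2^{-(j'-j)}\big)^{1/2}.$$
Since $5/4<\sqrt2$, we get $\int\mathsf E\,d\gamma\le C\Lambda$, and hence $\gamma\{\mathsf E\le C\Lambda\}\ge\frac12$ for a larger $C$. By (1) and (10), for $\beta\le\frac14$,
$$\gamma\{\|x\|_\square\le\beta^2\Lambda\}\le2\gamma\{\|x\|_\square\le\beta^2\Lambda,\ \mathsf E\le C\Lambda\}\le2\gamma\Big\{\sum_{R\in\mathcal R}|L_R|\le C\beta M\sqrt K\Big\}.\tag{11}$$

**Step 2: find a large covariance minor.** Let $\Gamma$ be the covariance matrix of $(L_R)_{R\in\mathcal R}$. The product of the middle halves of the sides of $R$ contains $K/4$ of the points, and $\tau_R\ge1/16$ there. Thus $\Gamma_{RR}\ge2\theta K$ with $\theta:=2^{-11}$.

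Fix $R\in\mathcal R_{j,k-j}$. As $R'$ ranges over $\mathcal R_{j',k-j'}$, the numbers of points in $R\cap R'$ sum to $K$, and each is at most $K2^{-|j-j'|}+1$. These numbers bound the nonnegative entries $\Gamma_{RR'}$, so
$$\sum_{R'\in\mathcal R}\Gamma_{RR'}^2\le K(3K+k+1)\le4K^2.$$

Let $r$ be the number of eigenvalues of $\Gamma$ that are at least $\theta K$. Then
$$2\theta KM\le\operatorname{tr}\Gamma\le\theta KM+(r\operatorname{tr}\Gamma^2)^{1/2}\le\theta KM+2K\sqrt{rM},$$
so $r\ge\theta^2M/4$. The sum of the principal $r\times r$ minors of $\Gamma$ is the $r$-th elementary symmetric function of its eigenvalues. One of these minors is therefore at least $2^{-M}(\theta K)^r$.

**Step 3: bound the probability.** The corresponding $r$ variables $L_R$ have joint density at most $2^{M/2}(2\pi\theta K)^{-r/2}$. An $\ell^1$ ball of radius $a$ in $\mathbb R^r$ has volume $(2a)^r/r!$. Since $r\ge cM$, the right side of (11) is at most
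$$2\cdot\frac{2^{M/2}}{(2\pi\theta K)^{r/2}}\cdot\frac{(C\beta M\sqrt K)^r}{r!}\le(C\beta)^r.$$
For small $\eta$, take $\beta^2=\eta\ell_N/\Lambda$ and use $r\ge cN$. For the remaining $\eta$, the claim is trivial after enlarging $C$. ∎

#### 4.2.3 Main Optimality Results

**Theorem 2 (Optimality of the Uniform Rate).** *For every $m\ge1$ there is a nonzero PD $\mu$ in $W$ such that every measure $\nu$, positive or signed, supported on at most $m$ points of $\operatorname{supp}\mu$ satisfies*
$$\|S(\mu)-S(\nu)\|_\infty\ge c\,\mathrm{Pers}(\mu)\,\frac{(1+\log m)^{3/2}}m.$$

*Proof.* **Step 1: choose the points.** Let $N$ be the least admissible integer with $c_0N\ge4m$, so that $4m\le N\le Cm$. Put $p_i=(d_i,h_i):=(y^i_1,e^{-Ty^i_2})\in W$, so that $Y_T(p_i)=y^i$, and define
$$\|x\|_S:=\sup_v\Big|\sum_ix_i\varphi_v(p_i)\Big|.$$
The supremum defining $\|x\|_\square$ is attained on the grid $(N^{-1}\mathbb Z)^2$, where Lemma 6 applies with $\delta=1/(2N)$. Also $\|x\|_1\le2N\|x\|_\square$, because the first coordinates of the $y^i$ are distinct. For $T$ large enough in terms of $N$, (8) therefore gives $\|x\|_\square\le3\|x\|_S+\frac12\|x\|_\square$.

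Thus $\|\cdot\|_S$ is a norm. By Proposition 1 and Lemma 8, its unit ball $U$ satisfies
$$\gamma(\ell_NU)\ge e^{-CN},\qquad\gamma(\eta\ell_NU)\le(C\eta)^{c_0N}\quad(\eta>0).\tag{12}$$

**Step 2: compare with sparse vectors.** Let $0<\eta\le1$. Suppose that every $x\in[0,\infty)^N$ is within $\|\cdot\|_S$-distance $\eta\ell_N\|x\|_1/N$ of a vector with at most $m$ nonzero entries.

Splitting into positive and negative parts, every $x\in\mathbb R^N$ with $\|x\|_1\le2N$ is then within $2\eta\ell_N$ of a coordinate subspace of dimension $2m$. These $x$ have Gaussian measure at least $\frac12$, and there are at most $2^N$ such subspaces. For one of them, say $E$, the symmetric convex set $B:=E+2\eta\ell_NU$ has $\gamma(B)\ge2^{-N-1}$. By (1) and (12),
$$\gamma(B\cap\ell_NU)\ge e^{-CN}.$$

Every point of $B\cap\ell_NU$ is within $2\eta\ell_N$ of $E\cap3\ell_NU$. By volume comparison in $E$, this last set has an $\eta\ell_N$-net of size at most $(7/\eta)^{2m}$. Hence $B\cap\ell_NU$ is covered by that many translates of $3\eta\ell_NU$. Using (2), (12) and $2m\le c_0N/2$,
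$$e^{-CN}\le(7/\eta)^{2m}(C\eta)^{c_0N}\le(C\sqrt\eta)^{c_0N}.$$
This is false when $\eta$ is a sufficiently small absolute constant.

**Step 3: obtain a diagram.** For this $\eta$, some $x\in[0,\infty)^N$ has distance greater than $\eta\ell_N\|x\|_1/N$ from the closed set of vectors with at most $m$ nonzero entries. This property survives small perturbations and positive scaling of $x$. We may thus assume that all $x_i/h_i$ are positive integers.

The PD $\mu:=\sum_i(x_i/h_i)\delta_{p_i}$ has $\mathrm{Pers}(\mu)=\|x\|_1$. The claim follows from (3) and $\ell_N/N\ge c\ell_m/m$. ∎

**Remark 1.** For positive $\nu$, the multiplicities in $\mu$ are inessential. Split each multiple point into nearby distinct points of the same persistence. If $\mathrm{Pers}(\nu)\le2\mathrm{Pers}(\mu)$, collapsing these points back changes both spheres by an arbitrarily small amount. Otherwise the error at $v_{\mathrm{Pers}}$ already exceeds $\sqrt2\,\mathrm{Pers}(\mu)$.

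**Theorem 3 (Free Locations).** *For every $m\ge1$ there is a nonzero PD $\mu$ in $W$ such that every positive measure $\nu$ supported on at most $m$ points of $X$ satisfies*
$$\|S(\mu)-S(\nu)\|_\infty\ge c\,\mathrm{Pers}(\mu)\,\frac{1+\log m}m.$$

*Proof.* Let $\rho$ be the image of Lebesgue measure on $[0,1]^2$ under $y\mapsto(y_1,e^{-Ty_2})$. It suffices to prove the bound for $\mu=h^{-1}\rho$. Indeed, (4), rational approximation of the masses, and scaling then produce a PD.

Put $\rho':=h\nu$. Evaluating at $v_{\mathrm{Pers}}$, we may assume $\rho'(X)\le2$. Define
$$D(z):=\int\mathbf 1\{Y_T(p)>z\}\,d(\rho-\rho')(p),\qquad\widetilde D(z):=\int\Theta_T(p,z)\,d(\rho-\rho')(p).$$
Lemma 6 gives $\|D-\widetilde D\|_{L^1}\le3(4\delta+2\delta^{-1}e^{-T\delta})$ for every $\delta\in(0,1)$. Hence this norm tends to $0$ as $T\to\infty$, uniformly in $\nu$.

Choose $k$ with $2m\le2^k<4m$. Let $\mathcal E$ consist of the rectangles of $\mathcal R$ whose interiors avoid $Y_T(\operatorname{supp}\nu)$. It contains at least half of each $\mathcal R_{j,k-j}$. By (9), $\langle D,H_R\rangle=|R|^2/16$ for every dyadic rectangle $R$ contained in a member of $\mathcal E$. With $\beta=\frac14$, the right side of (10) is thus at least
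$$\frac{(k+1)2^{-k}}{16}\Big(\frac18-\frac1{16}\sum_{i\ge1}\Big(\frac54\Big)^{i-1}2^{-i}\Big)=\frac{(k+1)2^{-k}}{384}.$$
Replacing $D$ by $\widetilde D$ changes that right side by at most a constant depending on $k$ times $\|D-\widetilde D\|_{L^1}$. For $T$ large in terms of $m$, Lemma 7 therefore gives $\|\widetilde D\|_\infty\ge c(k+1)2^{-k}$. Inequality (8) completes the proof. ∎

## 5. Hilbert Space Results

Learning methods use persistence spheres as elements of $L^2(\mathbb S^2)$. The bound in Theorem 1 is large only near the great circle $\{s=0\}$, so the logarithm disappears after integration.

**Theorem 4 (Sharp $L^q$ Rate).** *Let $m\ge1$.*

1. *The measure $\nu$ of Theorem 1 satisfies, for all $1\le q<\infty$,*
$$\|S(\mu)-S(\nu)\|_{L^q(\mathbb S^2)}\le Cq\,\mathrm{Pers}(\mu)/m.$$
2. *There is a nonzero PD $\mu$ in $W$ such that every signed measure $\nu$ supported on at most $m$ points of $X$ satisfies, for all $q\ge1$,*
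$$\|S(\mu)-S(\nu)\|_{L^q(\mathbb S^2)}\ge c\,\mathrm{Pers}(\mu)/m.$$

*Proof.* **Proof of (1).** Under normalized surface measure, $s/\sqrt2$ is uniform on $[-1,1]$. Since $\int_0^1\log^q(1/u)\,du=\Gamma(q+1)$, the function $\log(4/|s|)$ has $L^q$ norm at most $Cq$.

**Proof of (2).** By Hölder's inequality it suffices to treat $q=1$. Let $N:=4m$, $h:=1/(8N)$ and $\mu:=\sum_{j=1}^N\delta_{(j/N,h)}$. Fix $\lambda\in[1,2]$, and consider $S(\mu)/t$ and $S(\nu)/t$ at $v(\xi,\lambda)$ as functions of $\xi$.

Let $U_j$ be the interval of length $1/N$ centered at $j/N$. By (5), the first function equals $(j-1)h$ on the first quarter of $U_j$ and $jh$ on its second half. The second function is piecewise affine with at most $2m$ breakpoints, so it is affine on at least $N/2$ of the intervals $U_j$.

The function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$ has positive $L^1$ distance from the affine functions on the union of these two intervals. By scaling, each such $U_j$ contributes at least $ch/N$ to the $L^1(d\xi)$ error. The total is at least $ch/2=c\,\mathrm{Pers}(\mu)/(8m)$.

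Finally, $(\xi,\lambda)\mapsto v(\xi,\lambda)$ is a smooth embedding of $[0,2]\times[1,2]$ into $\mathbb S^2$, on which $t\ge\frac13$. Integrating over $\lambda$ proves the claim. ∎

**Remark 2 (No rate in $\mathrm{POT}_1$).** For the PD in part (2), the balls of radius $h$ about its points, in the sup norm of the birth–death plane, are disjoint. A positive measure $\nu$ with $m$ atoms misses at least $3m$ of these $4m$ balls. Each missed point costs at least $h$, whether it is matched or deleted. Hence $\mathrm{POT}_1(\mu,\nu)\ge\frac34\mathrm{Pers}(\mu)$.

**Remark 3 (Averages).** Let $\bar\mu$ be the mean of i.i.d. PDs $\mu_1,\dots,\mu_n$ with $P^2:=\mathbb E\,\mathrm{Pers}(\mu_1)^2<\infty$. Theorem 4 provides a measure $\nu$ on at most $\lceil\sqrt n\rceil$ of the pooled points such that
$$\|S(\nu)-\mathbb ES(\mu_1)\|_{L^2}\le\|S(\bar\mu)-\mathbb ES(\mu_1)\|_{L^2}+C\,\mathrm{Pers}(\bar\mu)/\sqrt n.$$
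The right side has expectation at most $CP/\sqrt n$. Thus $\lceil\sqrt n\rceil$ weighted pairs retain the $n^{-1/2}$ accuracy of the sample mean, however large the individual diagrams are.

## 6. Discussion

To reproduce a persistence sphere within $\varepsilon\,\mathrm{Pers}(\mu)$ by reweighting points of $\mu$, the worst-case number of points is of order $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ in the uniform norm, and of order $\varepsilon^{-1}$ in $L^2$. The number of atoms in the fitting procedure proposed by Pegoraro (2026) can therefore be fixed from the relative accuracy alone. By Remark 2, however, an accurate sparse fit of the sphere need not be close to the original measure in $\mathrm{POT}_1$.

Two questions remain open. The first concerns freely placed atoms in the uniform norm, where Theorems 1 and 3 locate the rate between $(\log m)/m$ and $(\log m)^{3/2}/m$. The corresponding question for rectangles was raised by Aistleitner et al. (2018); see Maga (2026) for recent work on the planar case.

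The second concerns the range of scales. The diagrams in Theorems 2 and 3 have persistences whose ratios are at least exponential in $m$. We have not determined how the optimal uniform error depends on a bound for these ratios, and we do not claim that the factor $\log(4/|s|)$ in Theorem 1 is optimal.
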